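# Blind Identification of a Nonlinear Gaussian State-Space Model from One Scalar Sensor with a Generic Minimum

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study a signal in $\mathbb R^d$ that evolves by an unknown map plus standard Gaussian noise. It is read by one scalar sensor with an unknown response and i.i.d. additive noise of unknown law. We consider models in which the response has a unique, well-separated, nondegenerate minimum, near which both functions are smooth and the map has an invertible Jacobian. Elsewhere they may be arbitrary Borel functions. Within this class, the law of the readings always determines $d$ and the noise law, with the sensor's offset counted as part of the noise. Under an explicit generic condition on derivatives of order at most two at the minimum, it also determines the map and the response almost everywhere, up to a rigid motion. Under a further generic condition, six consecutive readings suffice among models of dimension at most $d$, however large $d$ is. We also identify an unknown finite number of such signals from one sensor that switches among them. This requires independent stationary outputs with distinct marginals, and Markov switching slower than a known mixing rate.

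*Index Terms*—Blind calibration, identifiability, nonlinear state-space model, switching sensor

## I. INTRODUCTION

A sensor is calibrated blindly when its response is inferred without access to the signal that it measures [2]. Some structure must be assumed for this to be possible. Yang, Zhong and Tay [1] proposed to use the signal's evolution. Their Proposition 1 states that the gain and offset of an affine sensor are identifiable if the signal follows a known dynamic model with additive noise and is observed for three consecutive samples. They name the need to know this model as a limitation of their methods. This raises a more basic question: can the additive form of the dynamics calibrate a sensor when the dynamics, the response and the state dimension are all unknown?

Nonparametric identifiability is well understood for hidden chains with finitely many states [3]. For continuous states, existing results assume that the observations retain the state in some sense. In [4], certain conditional expectation operators must be injective. In [5]–[8], the response is injective. In [9], a non-invertible response is allowed, but the state must be a deterministic function of finitely many observations. However, a smooth scalar response cannot be injective when $d>1$, and a state that receives $d$ new noise variables at each step is not a function of the scalar readings.

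Delay embedding theorems [10] do apply to scalar sensors, but they concern deterministic dynamics. The stochastic version in [11] fixes the realization of the noise. In [12], diffusions are studied by separating the initial states of a given model through the laws of their delay vectors, whereas we need to separate different models. In [13], a non-injective response is estimated numerically for a scalar diffusion. We know of no published theorem that identifies general nonlinear dynamics with Gaussian noise, in arbitrary dimension and discrete time, from an unknown smooth scalar sensor.

In this paper, we show that the sensor's extreme reading can serve as a reference. We call the point where it occurs an *anchor*, and we compare only models that have one (Definition 1). We make three contributions.

- We prove that the output law of an anchored model determines its dimension and sensor noise. If the anchor satisfies an explicit generic condition, the law also determines the dynamics and the response on the whole state space, up to a rigid motion (Theorem 1). No stability, stationarity or analyticity is assumed.
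- Under one more generic condition, we prove that six consecutive readings suffice among anchored models of no larger dimension (Theorem 2).
- We treat networks. If such a model has injective dynamics or satisfies the extra condition, it calibrates every memoryless sensor on the same signal (Corollary 1). A slowly switching sensor identifies all the signals that it visits, under the conditions of Theorem 3.

We borrow several ideas. Writing an output law as a product of operators, and comparing realizations through Hankel matrices, goes back to [14]. The cancellation of unknown noise between joint and marginal characteristic functions is used in [6]. Observations that reveal a hidden state are called anchors in the finite-state models of [15]. Expansions at the bottom of a well are used in inverse spectral theory [16]. The new step is Lemma 2: the expansion at the anchor gives access to each Taylor degree separately.

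Section II states the main theorem, and Sections III and IV prove it. Section V treats short windows, Section VI treats networks, and Section VII concludes.

*Notations.* We write $\varphi$ for the standard Gaussian density and $N$ for a standard Gaussian vector. A rigid motion is a map $x\mapsto Ox+v$ with $O$ orthogonal. The polynomials on $\mathbb R^d$ form the space $\mathcal P$, and the homogeneous ones of degree $n$ form $\mathcal P_n$. For smooth $p$, we let $p_\alpha$ be its Taylor coefficients at the origin, $\Pi_np$ its Taylor component of degree $n$, and $\delta p=p(0)$. A tilde marks the quantities of a second system.

## II. PROBLEM FORMULATION AND IDENTIFIABILITY

In this section, we define the class of systems and state the main result. For $t\ge1$, let

$$\theta(t)=f(\theta(t-1))+\epsilon(t),\tag{1}$$

$$y(t)=h(\theta(t))+w(t).\tag{2}$$

Here $f:\mathbb R^d\to\mathbb R^d$ and $h:\mathbb R^d\to\mathbb R$ are Borel, $\epsilon(t)\sim\mathcal N(0,I)$, and $w(t)$ has an arbitrary law $\nu$. The initial state $\theta(0)$ has an arbitrary law. It and all the noise variables are independent. The quantities $d,f,h,\nu$ and the initial law are all unknown.

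**Definition 1.** A system is *anchored* at $a\in\mathbb R^d$ if

1. $f$ and $h$ are $C^\infty$ near $a$;
2. $\inf_{|x-a|>r}h(x)>h(a)$ for every $r>0$;
3. the Hessian $H=\nabla^2h(a)$ and the Jacobian $A=Df(a)$ are invertible.

A constant can be moved between $h$ and $w$, so we normalize $h(a)=0$. If the physical noise is centered, the sensor's offset is then the mean of $\nu$. Put

$$b=f(a)-a,\qquad J=AH^{-1}A^T.$$

The *spectrum* of the anchor is the list $\sigma_1\ge\dots\ge\sigma_d>0$ of eigenvalues of $H^{-1}J$. It is *simple* if they are distinct. Let $\mathcal G$ be the group of orthogonal matrices that fix $b$ and commute with $H$ and $J$. An anchored system is *regular* if its spectrum is simple and $\mathcal G=\{I\}$. When $d=1$, this says only that $f(a)\ne a$. Proposition 1 below shows that regularity is generic.

**Theorem 1.** *Suppose that two anchored systems give the same law to $(y(t))_{t\ge1}$.*

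*(i) Then $\tilde d=d$ and $\tilde\nu=\nu$, and the two spectra agree.*

*(ii) Suppose that the spectrum is simple, and translate both anchors to the origin. There is an orthogonal matrix $O$ such that, for almost every $x$, some $G,G'\in\mathcal G$ depending on $x$ satisfy*

$$\tilde h(Ox)=h(Gx),\qquad \tilde f(Ox)=OG'f(Gx).$$

*(iii) If the first system is regular, there is a rigid motion $R$ such that*

$$\tilde h\circ R=h,\qquad \tilde f\circ R=R\circ f\quad\text{almost everywhere.}\tag{3}$$

A rigid change of coordinates never affects the readings, so (3) cannot be improved. If $f$ is known, as in [1], and commutes almost everywhere with no rigid motion other than the identity, then (3) determines $h$ itself. An unknown positive definite process covariance reduces to (1) by whitening, after which $R$ becomes an invertible affine map. Responses with a maximum are handled by changing the sign of $y$. A stationary system is ergodic because its transition density is positive, so in that case one infinite record determines the output law.

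The following examples show the role of the assumptions.

1. Let $f(x)=\operatorname{diag}(r_i)x$ and $h(x)=|x-a|^2$. This system is regular if the $|r_i|$ are distinct and nonzero and every $(r_i-1)a_i$ is nonzero.
2. The group $\mathcal G$ cannot be omitted from (ii). For $d=1$, $h(x)=x^2$ and $\theta(0)=0$, the maps $f(x)=\pm x/2$ give the same output law.
3. Invertibility of $A$ is needed for (i). Appending a coordinate with $f_{d+1}=0$ and adding $x_{d+1}^2$ to $h$ has the same effect as changing $\nu$.
4. Without an anchor, (3) can fail. Stationary linear systems with $d=2$, $w=0$ and a linear scalar sensor have five parameters modulo orthogonal maps. Their output law depends on only four numbers: the two coefficients of the characteristic polynomial and the covariances at lags zero and one.

## III. OPERATOR MODEL OF THE READINGS

In this section, we express the output law through integral operators and expand them at the anchor.

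### A. Normal coordinates

Translate the anchor to the origin. Choose a matrix $L$ with $L^THL=I$ and $L^TJL=\operatorname{diag}(\sigma_i)$. Define

$$g(\xi)=h(L\xi),\qquad F(\xi)=L^T(f(L\xi)-b),\qquad B=L^TAL.$$

Then $g(\xi)=|\xi|^2/2+O(|\xi|^3)$ and $F(\xi)=B\xi+O(|\xi|^2)$. Since $LL^T=H^{-1}$, we also have $BB^T=\operatorname{diag}(\sigma_i)$.

Let $\eta$ be the density of $L^{-1}(b+N)$, and let

$$\omega(z)=\int e^{z\cdot\xi}\eta(\xi)\,d\xi=\exp\left(z\cdot L^{-1}b+\tfrac12|L^{-T}z|^2\right).$$

The chain $\xi(t)=L^{-1}\theta(t)$ moves from $\xi$ to $\xi'$ with density

$$e^{F(\xi)\cdot\xi'}\,\eta(\xi')/\omega(F(\xi)).\tag{4}$$

Let $\Sigma$ be the group of diagonal sign matrices, and let $\Gamma$ be the subgroup that preserves $\eta$. A matrix $G$ is orthogonal and fixes $b$ exactly when $L^{-1}GL$ preserves the law $\eta$. For a simple spectrum, $G$ preserves the quadratic forms $H$ and $J$ exactly when $L^{-1}GL\in\Sigma$. Hence, for a simple spectrum,

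$$\mathcal G=L\Gamma L^{-1}.\tag{5}$$

Let $\mathcal B$ be the space of smooth functions with $\|p\|=\sup|p|/\omega<\infty$. It contains $\omega$ and $\mathcal P$. Define

$$\Psi_n(\lambda_1,\dots,\lambda_n)=\mathbb E\prod_{t=1}^ne^{-\lambda_tg(\xi(t))},\qquad \Psi=\Psi_1,\qquad \rho=\frac{\eta}{\omega\circ F}.$$

For $\lambda\ge0$, the formula

$$T_\lambda p(z)=\frac1{\Psi(\lambda)}\int e^{z\cdot\xi-\lambda g(\xi)}\,p(F(\xi))\,\rho(\xi)\,d\xi$$

defines a bounded operator on $\mathcal B$. Let $\mu$ be the bounded functional $\mu(p)=\mathbb E[(p/\omega)(F(\xi(0)))]$. From (4),

$$\frac{\Psi_n(\lambda_1,\dots,\lambda_n)}{\Psi(\lambda_1)\cdots\Psi(\lambda_n)}=\mu(T_{\lambda_1}\cdots T_{\lambda_n}\omega).\tag{6}$$

### B. Expansion at the anchor

By the Morse lemma, $g=|\zeta|^2/2$ in some smooth coordinate $\zeta$ near the origin. For smooth $v$ supported in a fixed ball, Taylor's theorem gives Laplace's expansion

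$$\int e^{-\lambda|\zeta|^2/2}v\,d\zeta\sim\Big(\frac{2\pi}{\lambda}\Big)^{d/2}\sum_{k\ge0}\frac{\Delta^kv(0)}{(2\lambda)^k\,k!}\qquad(\lambda\to\infty).$$

Each remainder is controlled by the supremum norms of finitely many derivatives of $v$. The density of $\xi(1)$ is smooth and positive, so $\Psi$ has such an expansion with a positive leading coefficient. Therefore, for smooth $u$ supported near the origin,

$$\frac1{\Psi(\lambda)}\int e^{-\lambda g}u\rho\,d\xi\sim\sum_{k\ge0}\lambda^{-k}\Lambda_k(u),\qquad \Lambda_k(u)=\phi_k(\Delta_\zeta)(u\rho_1)(0).\tag{7}$$

Here $\rho_1\,d\zeta=\rho\,d\xi$, and $\phi_k$ is a polynomial of degree exactly $k$. In particular, $\Lambda_k$ involves only derivatives of order at most $2k$. If all derivatives of $u$ of order below $2k$ vanish at the origin, rescaling $\xi$ by $\sqrt\lambda$ shows that

$$\Lambda_k(u)=c\,\mathbb E[(\Pi_{2k}u)(N)],\qquad c=\Lambda_0(1)>0.$$

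Define $U_k:\mathcal B\to\mathcal P$ by

$$U_kp(z)=\Lambda_k\big(e^{z\cdot\xi}\,p(F(\xi))\big),$$

where $\Lambda_k$ acts in $\xi$. It depends only on the Taylor coefficients of $p$ of degree at most $2k$. The two properties of $\Lambda_k$ give

$$\Pi_iU_k\Pi_j=0\quad\text{if }i+j>2k,\qquad \Pi_iU_k\Pi_j=M_{ij}\quad\text{if }i+j=2k,\tag{8}$$

where

$$M_{ij}p(z)=\frac c{i!}\,\mathbb E\big[(z\cdot N)^i\,(\Pi_jp)(BN)\big].\tag{9}$$

For each $p\in\mathcal B$, we have $T_\lambda p\sim\sum_k\lambda^{-k}U_kp$ in the norm of $\mathcal B$. Indeed, for $\xi$ near the origin, each $\xi$-derivative of $e^{z\cdot\xi}/\omega(z)$ is bounded uniformly in $z$. The remaining region contributes an exponentially small term in norm, by condition 2 of Definition 1.

### C. Removing the sensor noise

A *word* $W$ is a product of operators $T_\lambda$ and $U_k$. We write $\tilde W$ for the same product in the second system.

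**Lemma 1.** *If two anchored systems give the same law to $y(1),\dots,y(n+1)$, then $\delta W\omega=\delta\tilde W\tilde\omega$ for every word of length at most $n$.*

*Proof:* For $m\le n+1$, the characteristic function of the first $m$ readings is $\Psi_m(-iu)\prod_t\hat\nu(u_t)$. We combine the equalities for $m$ readings and for one reading. Since $\hat\nu$ is nonzero near zero, we obtain

$$\Psi_m(\lambda)\prod_t\tilde\Psi(\lambda_t)=\tilde\Psi_m(\lambda)\prod_t\Psi(\lambda_t)$$

for all small imaginary $\lambda_t$. Because $g,\tilde g\ge0$, both sides are holomorphic in each variable on the right half-plane and continuous up to its boundary. Schwarz reflection, applied one variable at a time, extends the identity to all $\lambda_t\ge0$. Thus (6) is the same for both systems.

We now replace any chosen factors $T_\lambda$ by coefficients $U_k$, by comparing expansions as $\lambda\to\infty$. We do this from right to left, so that the factors to the left are always bounded operators. Hence $\mu(U_0W\omega)=\tilde\mu(\tilde U_0\tilde W\tilde\omega)$.

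Finally, $U_0p$ is the constant $c\,p(0)$, and $\mu(U_0\omega)=\lim_{\lambda\to\infty}\mu(T_\lambda\omega)=1$. Since $\omega(0)=1$, this gives $\mu U_0=\delta$, and likewise $\tilde\mu\tilde U_0=\delta$. ■

## IV. RECOVERING THE DYNAMICS AND THE SENSOR

In this section, we prove Theorem 1. Call a pair $(X,\tilde X)$ *matched* if one noncommutative polynomial without constant term gives $X$ when evaluated at the $U_k$, and $\tilde X$ when evaluated at the $\tilde U_k$. Matched pairs form an algebra. By Lemma 1, any two matched pairs satisfy

$$\delta X\omega=\delta\tilde X\tilde\omega,\qquad \delta XT_\lambda X'\omega=\delta\tilde X\tilde T_\lambda\tilde X'\tilde\omega\quad(\lambda\ge0).\tag{10}$$

This holds for every admissible choice of $L$ and $\tilde L$. The proof uses only (10) and the equality of the laws of $y(1)$.

### A. Separating the Taylor degrees

**Lemma 2.** *The pairs $(\Pi_n,\tilde\Pi_n)$ are matched, and so are the pairs $(M_{ij},\tilde M_{ij})$ with $i+j$ even. The operator $M_{nn}$ is invertible on $\mathcal P_n$, and $(M_{nn}^{-1}\Pi_n,\tilde M_{nn}^{-1}\tilde\Pi_n)$ is matched.*

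*Proof:* Suppose that $p\in\mathcal P_n$ and $M_{nn}p=0$. By (9), $p(BN)$ is orthogonal to every monomial of degree $n$ in $N$, and hence to itself. Since $B$ is invertible, $p=0$.

Now argue by induction on $n$. Let $Q=\sum_{j<n}\Pi_j$, with $Q=0$ when $n=0$, and suppose that $(Q,\tilde Q)$ is matched. By (8),

$$(I-Q)U_n(I-Q)=M_{nn}.$$

So $(M_{nn},\tilde M_{nn})$ is matched. The operator $M_{nn}\oplus\tilde M_{nn}$ is invertible on the finite-dimensional space $\mathcal P_n\oplus\tilde{\mathcal P}_n$. By the Cayley–Hamilton theorem, its inverse and the identity of that space are polynomials in it without constant term. This completes the induction. The claim for $M_{ij}$ follows from (8). ■

### B. Dimension and sensor noise

*Proof of Theorem 1(i):* Taking $X=U_0$ in (10) gives $c=\tilde c$. By (9), $M_{2k,0}\,\omega=c|z|^{2k}/(2^kk!)$. Hence, for small $u$,

$$\sum_{k\ge0}u^k\,\delta M_{0,2k}M_{2k,0}\,\omega=c^2\,\mathbb E e^{u|BN|^2/2}=c^2\prod_{i=1}^d(1-u\sigma_i)^{-1/2}.$$

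The left side is the same for both systems. Every $\sigma_i$ and $\tilde\sigma_i$ is nonzero, so the dimensions and spectra agree.

The two systems now share the space $\mathcal P$. Call an operator $D$ on $\mathcal P$ *common* if $(D\Pi_n,D\Pi_n)$ is matched for every $n$. Common operators form an algebra. The quadratic form

$$\tau(z)=|B^{-1}z|^2=\sum_iz_i^2/\sigma_i$$

is the same for both systems. For homogeneous $p$ of degree $j$, we have $\mathbb E[|N|^2p(N)]=(d+j)\mathbb E p(N)$. Applying this to (9) gives, for $n\ge2$,

$$\Delta M_{nn}=(d+2n-2)M_{n-2,n},\qquad M_{nn}\,\tau\,\Pi_{n-2}=(d+2n-2)M_{n,n-2}.$$

By Lemma 2, both $\Delta$ and multiplication by $\tau$ are common.

Take $X=\Delta^n\Pi_{2n}$ and $X'=\Pi_0$ in (10). The two systems then have the same values of

$$\frac1{\Psi(\lambda)}\int|\xi|^{2n}e^{-\lambda g}\rho\,d\xi\qquad(n\ge0).$$

The measures $e^{-\lambda g}\rho\,d\xi/\Psi(\lambda)$ have Gaussian tails, so these moments determine their masses on balls centered at the origin. Letting the radius tend to zero yields

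$$\rho(0)/\Psi(\lambda)=\tilde\rho(0)/\tilde\Psi(\lambda)\qquad(\lambda\ge0).$$

Since $\Psi(0)=\tilde\Psi(0)=1$, we get $\Psi=\tilde\Psi$. The equality of the laws of $y(1)$ now says that $\Psi(-iu)\hat\nu(u)$ is unchanged when $\nu$ is replaced by $\tilde\nu$. By Schwarz reflection, $\Psi$ vanishes on no interval of the imaginary axis. Continuity of characteristic functions gives $\nu=\tilde\nu$. ■

### C. The map and the response

*Proof of Theorem 1(ii) and (iii):* We first separate the coordinates. Let

$$D=[\Delta,\tau]=\sum_i(4z_i\partial_i+2)/\sigma_i.$$

Commuting $\tau$ with $D$ a total of $j$ times gives $\sum_i(8/\sigma_i)^jz_i^2/\sigma_i$. The $\sigma_i$ are distinct, so inverting a Vandermonde matrix shows that multiplication by each $z_i^2$ is common. The identities

$$[\Delta,z_i^2]=4z_i\partial_i+2,\qquad[\Delta,z_i\partial_i]=2\partial_i^2$$

show that $z_i\partial_i$ and $\partial_i^2$ are also common.

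The operators $z_i\partial_i$ are diagonal on monomials, and their joint eigenvalues separate monomials. Polynomials in them therefore project $\mathcal P_n$ onto each of its monomials. Composing with powers of $z_i^2$ and $\partial_i^2$, we find that

$$E_{\beta\gamma}:p\mapsto p_\gamma z^\beta$$

is matched with itself whenever $\beta\equiv\gamma\pmod2$ in every coordinate.

Taking $X=E_{0\alpha}$ in (10) gives $\omega_\alpha=\tilde\omega_\alpha$ for all $\alpha\equiv0$. Equivalently,

$$\sum_{s\in\Sigma}\omega(sz)=\sum_{s\in\Sigma}\tilde\omega(sz).$$

Exponentials of distinct real polynomials that vanish at the origin are linearly independent, as one sees from their growth along a generic ray. Hence $\tilde\omega=\omega\circ s$ for some $s\in\Sigma$. Replacing $\tilde L$ by the admissible choice $\tilde Ls$, we may assume that $\tilde\omega=\omega$ and $\tilde\eta=\eta$. Equality of the covariances and means shows that $O=\tilde LL^{-1}$ is orthogonal and $\tilde b=Ob$.

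Let $z^\beta$ be a $\Gamma$-invariant monomial, and write $s^\beta=\prod_is_{ii}^{\beta_i}$. By the same linear independence, $\sum_ss^\beta\omega(sz)$ is not identically zero. So $\omega_\gamma\ne0$ for some $\gamma\equiv\beta$. Take $X=E_{0\alpha}$ and $X'=E_{\beta\gamma}$ in (10), and cancel the factor $\omega_\gamma/(\alpha!\,\Psi(\lambda))$. We obtain

$$\int\xi^\alpha F^\beta e^{-\lambda g}\rho\,d\xi=\int\xi^\alpha\tilde F^\beta e^{-\lambda\tilde g}\tilde\rho\,d\xi\tag{11}$$

for all $\alpha\equiv0$, all $\Gamma$-invariant $z^\beta$ and all $\lambda\ge0$. These are exact integrals over the whole state space.

Consider the image of $\rho\,d\xi$ under $\xi\mapsto(\xi,F(\xi),e^{-g(\xi)})$. Since $\rho=\eta/(\omega\circ F)$, all its exponential moments are finite. Average this measure over $\Sigma$ in its first component and over $\Gamma$ in its second. Every moment of the averaged measure either vanishes or appears in (11), so the averaged measures of the two systems coincide.

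Multiply both by the $\Gamma$-invariant function $\omega$ of the second component, and disintegrate over $(|\xi_1|,\dots,|\xi_d|)$. Writing $\Gamma z$ for the orbit of $z$ and $\langle\cdot\rangle$ for a unit point mass, we get

$$\sum_{s\in\Sigma}\eta(s\xi)\,\big\langle\Gamma F(s\xi),\,g(s\xi)\big\rangle=\sum_{s\in\Sigma}\eta(s\xi)\,\big\langle\Gamma\tilde F(s\xi),\,\tilde g(s\xi)\big\rangle\tag{12}$$

for almost every $\xi$.

The analytic functions $\eta(s\xi)$, one for each coset of $\Gamma$, are linearly independent. Each nontrivial rational combination of them vanishes only on a null set. For almost every $\xi$, their values are therefore linearly independent over $\mathbb Q$. Comparing the mass of each atom, we see that (12) holds separately on each coset.

The coset $\Gamma$ itself gives $s,s'\in\Gamma$ with

$$\tilde g(\xi)=g(s\xi),\qquad\tilde F(\xi)=s'F(s\xi).$$

Put $x=L\xi$, $G=LsL^{-1}$ and $G'=Ls'L^{-1}$. By (5), both matrices lie in $\mathcal G$. The first equality reads $\tilde h(Ox)=h(Gx)$. The second reads

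$$O^T\tilde f(Ox)-b=G'^T(f(Gx)-b).$$

The matrix $G'$ is an orthogonal involution fixing $b$, so this proves (ii). Part (iii) is the case $\mathcal G=\{I\}$. ■

## V. IDENTIFIABILITY FROM SIX READINGS

The preceding proof uses words of unbounded length. In this section, we show that a window of fixed length usually carries the same information. This is the counterpart of the three-sample condition in [1].

### A. The window theorem

Call an anchored system *rich* if, for every nonzero polynomial $p$, neither of the integrals

$$\int p(x)\,\varphi(x-f(a))\,e^{-\lambda h(x)}dx,\qquad\int p(f(x))\,\varphi(f(x)-a)\,\varphi(x-f(a))\,e^{-\lambda h(x)}dx\tag{13}$$

decays faster than every power of $1/\lambda$ as $\lambda\to\infty$.

**Theorem 2.** *Let the first system be regular and rich, and let the second be anchored with $\tilde d\le d$. If they give the same law to $y(1),\dots,y(6)$, then $\tilde d=d$, $\tilde\nu=\nu$, and (3) holds for some rigid motion $R$.*

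*Proof:* Lemma 1 applies to words of length at most five. It suffices to derive (10). Let $\mathcal P^*$ be the span of the functionals $p\mapsto p_\alpha$.

We first compute the rank of $U_j$. Since $F$ is a local diffeomorphism, this is the rank of the bilinear form $\Lambda_j(uv)$ on smooth germs. By (7), it is the dimension of the space spanned by $\phi_j(|\zeta|^2)$ and all its partial derivatives. Every polynomial is a sum of terms $Y|\zeta|^{2i}$ with $Y$ homogeneous and harmonic. If $Y$ has degree $l$, then

$$Y(\partial)\phi(|\zeta|^2)=2^lY(\zeta)\phi^{(l)}(|\zeta|^2).$$

Also, $\Delta$ lowers the degree of a nonconstant polynomial in $|\zeta|^2$ by exactly one. The space is therefore spanned by the $Y|\zeta|^{2i}$ with $i+l\le j$. Its dimension depends only on $j$ and $d$, and is nondecreasing in $d$. Thus

$$\operatorname{rank}\tilde U_j\le\operatorname{rank}U_j.\tag{14}$$

Up to affine substitutions in $p$ and constant multiples of $\Psi(\lambda)$, the integrals (13) are $\delta\,p(\partial)T_\lambda\omega$ and $\delta T_\lambda p$. Richness therefore says that no nonzero element of $\mathcal P^*$ annihilates every $U_k\omega$, and that no nonzero polynomial is annihilated by every $\delta U_i$.

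Consequently, the Taylor truncations of the $U_k\omega$ span the polynomials of degree at most $2j$, and the $\delta U_i$ span the dual of that space. The array

$$[\,\delta U_iU_jU_k\omega\,]_{i,k\ge0}$$

thus has the same rank as $U_j$. The second system has the same array. By (14), its rank also equals that of $\tilde U_j$.

In each system, it follows that the $U_jU_k\omega$ span the range of $U_j$, and that the $\delta U_iU_j$ span its row space. By Lemma 2, each $\Pi_n$ is a linear combination of nonempty words in the $U_j$. Hence, in each system,

$$\operatorname{span}_{j,k}\,U_jU_k\omega=\mathcal P,\qquad\operatorname{span}_{i,j}\,\delta U_iU_j=\mathcal P^*.\tag{15}$$

Define

$$S(U_jU_k\omega)=\tilde U_j\tilde U_k\tilde\omega,\qquad S'(\delta U_iU_j)=\delta\tilde U_i\tilde U_j.$$

Words of length four, together with (15), show that these rules extend to linear bijections $S:\mathcal P\to\tilde{\mathcal P}$ and $S':\mathcal P^*\to\tilde{\mathcal P}^*$ with $(S'\ell)(Sp)=\ell(p)$. Words of length five give

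$$(S'\ell)(\tilde VSp)=\ell(Vp)\qquad\text{for }V=U_k\text{ or }T_\lambda.\tag{16}$$

Taking $V=U_k$ yields $SU_kp=\tilde U_kSp$ and $S'(\ell U_k)=(S'\ell)\tilde U_k$. Words of lengths two and three give

$$S'\delta=\delta,\qquad S(U_k\omega)=\tilde U_k\tilde\omega.$$

By induction on word length, every matched pair satisfies $S(X\omega)=\tilde X\tilde\omega$ and $S'(\delta X)=\delta\tilde X$. With (16), this proves (10). ■

Since the initial law is arbitrary, any six consecutive readings of the same signal can be used.

### B. Genericity

Consider the smooth pairs $(f,h)$ on $\mathbb R^d$ with $h(x)\to\infty$ as $|x|\to\infty$. With the Whitney $C^\infty$ topology, they form an open subset of a Baire space [17, Ch. II, §3]. We subtract $\min h$ before applying the definitions.

**Proposition 1.** *The regular pairs contain an open dense set. The pairs that are both regular and rich contain a countable intersection of open dense sets.*

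*Proof:* Let $a$ minimize $h$. Subtract from $h$ a small multiple of a bump function with a unique nondegenerate maximum at $a$. The minimum is then unique and nondegenerate.

A small compactly supported change of $f$ gives $B$ distinct nonzero singular values. A further change of $f(a)$, with $Df(a)$ fixed, makes every coordinate of $L^{-1}b$ nonzero. Together these properties are open, and they imply regularity by (5).

Fix $n$. Each integral in (13) has an expansion $\lambda^{-d/2}\sum_kc_k(p)\lambda^{-k}$. Each coefficient is linear in $p$ and depends continuously on $a$ and on finitely many derivatives of $f$ and $h$ there. It is a polynomial in the derivatives of $h$ of order at least three. For each integral, consider the space of polynomials of degree at most $n$ whose expansion vanishes. Triviality of both spaces is witnessed by finite minors, so it is an open condition.

To prove density, let $p\ne0$ belong to one of the two spaces. Put $u=p$ or $u=p\circ f$ accordingly. In either case $u$ has a nonzero Taylor series at $a$. Replace $h$ by

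$$h+\varepsilon\,\chi\,u\,|x-a|^{2m},$$

where $\chi$ is a cutoff equal to one near $a$. Each of the two spaces is cut out by finitely many coefficients. For large $m$ and small $\varepsilon$, the anchor and those coefficients are unchanged, so each new space is contained in the old one.

Write the integral for $p$ as $\int u\,v\,e^{-\lambda h}$, where $v>0$. Its coefficients are polynomials in $\varepsilon$. Their derivatives at $\varepsilon=0$ are the coefficients of

$$-\lambda\int\chi\,u^2|x-a|^{2m}\,v\,e^{-\lambda h}\,dx,$$

whose leading term is nonzero. So $p$ leaves its space for all small $\varepsilon\ne0$. Finitely many such steps make both spaces trivial. Intersecting over $n$ finishes the proof. ■

## VI. SENSOR NETWORKS

In this section, we consider the two situations studied in [1]: sensors that stay with one signal, and sensors that move between signals.

### A. Fixed clusters

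Suppose that a second sensor observes the same signal. Given the signal and the first sensor's noise, its readings $y'(t)$ are independent with laws $C(\theta(t),\cdot)$. Here $C$ is any Markov kernel into a standard Borel space. This includes quantizers and noisy one-bit detectors.

**Corollary 1.** *Let the system of the first sensor be regular, and suppose that it is rich or that $f$ is injective. Among models whose first system is anchored, the joint law of $y$ and $y'$ determines $C(x,\cdot)$ for almost every $x$, up to the rigid motion in (3). Moreover, $y'$ is independent of $y$ only if $C(x,\cdot)$ is almost everywhere constant.*

*Proof:* By Theorem 1 and its proof, we may take $F,g,\eta,\nu$ and $\Psi$ to be the same in both models. For a Borel set $D$, put $v(\xi)=C(L\xi,D)$. Let $T^v$ be $T_0$ with the factor $v$ inserted in its integrand. Apply the argument of Lemma 1 to the characteristic functions weighted by $\mathbf 1\{y'(t)\in D\}$. It shows that the joint law determines $\delta WT^vW'\omega$ for all words $W,W'$, where $t$ is two more than the length of $W$.

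If the system is rich, (15) gives $\int p\,v\,\eta\,d\xi$ for every polynomial $p$. These moments determine $v$.

For any regular system, Section IV-C shows that each monomial is a multiple of some $E_{\beta\gamma}\omega$. We therefore know $\int p(F)\,v\,\rho\,d\xi$ for every polynomial $p$. These moments determine the image of $v\rho\,d\xi$ under $F$, and hence determine $v$ when $f$ is injective.

A countable determining family of sets $D$ now gives $C$. Each of the two arguments uses $y'$ at a single time $t$. If $y'$ is independent of $y$, the quantities used equal those of the constant kernel given by the law of $y'(t)$. So $C$ is that kernel almost everywhere. ■

Sensors on independent signals, with independent noise, have independent readings. The joint law therefore also reveals which nonconstant sensors belong to the cluster of the first.

### B. A sensor that moves between clusters

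Let $y_1,\dots,y_K$ be the outputs of independent stationary systems of the form (1)–(2), possibly of different dimensions. A sensor reports $y(t)=y_{s(t)}(t)$. The hidden index $s(t)$ is an independent stationary Markov chain with transition matrix $P$ and positive stationary vector $\pi$. Unlike the sources in the deinterleaving problem of [18], the signals keep evolving while unobserved, and their readings have overlapping ranges.

Fix $r\in(0,1)$. Call the network *$r$-admissible* if

1. the laws of $y_1(1),\dots,y_K(1)$ are distinct;
2. for each $k$, fixed bounded functions of two finite blocks of $y_k$, placed $n$ steps apart, have covariance $O(r^n)$;
3. every $P_{kk}$ is positive, and every eigenvalue of $P$ has modulus greater than $r$.

Condition 2 holds when each $f_k$ is $r$-Lipschitz. To see this, run two copies with the same noise, and bound the total variation distance between their next Gaussian steps by the distance between the means. The sticky prior of [1], with concentration $\gamma$ and stickiness $\kappa$, gives

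$$P_{kl}=\frac{\gamma/K+\kappa\mathbf 1\{k=l\}}{\gamma+\kappa}.$$

It satisfies condition 3 when $\kappa/(\gamma+\kappa)>r$.

**Theorem 3.** *Suppose that two networks are $r$-admissible for the same $r$ and have the same output law. Then they have the same $K$ and, after relabeling, the same $P$ and the same law for each $y_k$. If the systems of the first network are regular and those of the second are anchored, then corresponding systems have the same dimension and noise law, and each pair satisfies (3).*

*Proof:* A *block* is a finite list $\mathbf v=(v_1,\dots,v_m)$ of bounded Borel functions. Define the matrix

$$Z_{\mathbf v}(k,l)=\mathbb E\Big[\prod_{t=1}^mv_t(y(t))\,\mathbf 1\{s(m)=l\}\ \Big|\ s(1)=k\Big].$$

Join two blocks by inserting $n-1$ constant functions $1$ between them. Condition on the indices at the times in the two blocks. Independence and condition 2 show that the joined block has matrix

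$$Z_{\mathbf v}P^nZ_{\mathbf v'}+O(r^n).\tag{17}$$

We claim that $\pi Z_{\mathbf v_1}\cdots Z_{\mathbf v_j}\mathbf 1$ is the same for both networks, for all blocks and all $j$. For $j=1$, this is the hypothesis. Suppose that it holds for $j$, and take the last block to be a joined block. By (17),

$$e_n:=\pi Z_{\mathbf v_1}\cdots Z_{\mathbf v_j}P^nZ_{\mathbf v_{j+1}}\mathbf 1-\tilde\pi\tilde Z_{\mathbf v_1}\cdots\tilde Z_{\mathbf v_j}\tilde P^n\tilde Z_{\mathbf v_{j+1}}\mathbf 1=O(r^n).$$

The rational function $\sum_{n\ge0}e_nz^n$ is thus holomorphic on $|z|<1/r$. By condition 3, all its possible poles lie in that disc. It also vanishes at infinity, since $P$ and $\tilde P$ are invertible. Hence it is zero, and $e_0=0$ proves the claim for $j+1$.

Choose a bounded $v$ whose expectations separate all the distinct one-time marginals occurring in the two networks. The block $(v)$ has the diagonal matrix $\operatorname{diag}(\mathbb Ev(y_k(1)))$. Applied to its powers, the claim shows that both networks have the same diagonal entries with the same weights $\pi_k$. This identifies $K$ and matches the labels.

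Interpolating polynomials in this matrix give the projections onto the individual labels. Placing them on either side of $Z_{\mathbf v}$ shows that $Z_{\mathbf v}=\tilde Z_{\mathbf v}$ for every block. The block $(1,1)$ gives $P=\tilde P$.

It remains to identify $\mathbb E\prod_{t\in I}v_t(y_k(t))$ for finite sets $I$. We use induction on $|I|$. By stationarity, assume that $\min I=1$, and put $v_t=1$ outside $I$. Expand $(Z_{\mathbf v}\mathbf 1)(k)$ over the values of $s$ on $I$. The assignment that equals $k$ throughout contributes the desired expectation times a known positive probability. Every other assignment splits $I$ among at least two independent signals, so its contribution is known by induction.

The last assertion now follows from Theorem 1. ■

## VII. CONCLUSION

We have shown that, among anchored systems with additive Gaussian process noise, a regular system is determined up to a rigid motion by the law of one noisy scalar output. The conditions involve only a well-separated minimum and the behavior of the system near it, while the conclusion holds on the whole state space. For rich regular systems, six readings suffice among anchored systems of no larger dimension. Under Markov switching slower than a known mixing rate, signals with distinct output marginals can be counted and separated.

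Three questions remain open. We have not treated responses without an extreme, such as a linear functional of a nonlinear vector signal. We have not excluded competing models that lack an anchor. Finally, our proofs use the exact law of readings near the extreme, and they give no bound on the sample size needed for estimation.
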